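# Contextual Cover Tree Bandits Under Average Smoothness: A Sharp Moment Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feng, Zhou, Xu, Ji and Wu model personalized video retrieval as a contextual bandit over a tree of videos. They prove regret $O(n^{\frac{d+1}{d+2}}(\log n)^{\frac1{d+2}})$, where $d=d_V+d_C$ is the sum of the video and context dimensions, provided that every mean reward is uniformly Lipschitz in the context. We replace this condition by a bound on the $p$-th moment, over the arriving contexts, of a one-sided pointwise Lipschitz constant. The rewards may then be discontinuous. For context sequences fixed in advance, and with the horizon and the dimensions $d_V,d_C>0$ known, we determine the worst-case regret up to a constant factor for every $p>0$. There is a threshold at $p_*=d_C/(d+1)<1$. The regret has order $n^{\frac{d+1}{d+2}}$ above the threshold and $n^{\frac{d_C}{d_C+p}}$ below it. At the threshold it has exactly the order of the bound of Feng *et al.*, including the logarithm. A second algorithm, which knows neither $p$ nor the moment bound, attains all these rates up to logarithmic factors.**

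***Index Terms*—Contextual bandit, cover tree, average smoothness, minimax regret, online learning, video retrieval**

## I. Introduction

A video service must choose one item from a very large catalog for each arriving user, and it receives feedback only on that item. Feng *et al.* [1] treat this task as a contextual bandit in which the videos are indexed by a binary cover tree. Their main theorem states that the adaptive cover tree algorithm (ACT) has regret

$$
R_n=O\Big((1+L_C)\,n^{\frac{d+1}{d+2}}(\log n)^{\frac1{d+2}}\Big),\qquad d=d_V+d_C, \tag{1}
$$

if the mean reward of every video is $L_C$-Lipschitz in the context.

This hypothesis is fragile. Preferences can change abruptly, for example at the end of the working day. A single jump makes $L_C$ infinite, however few users are close to it. We ask how little smoothness is needed for the rate in (1).

We attach to each context $c$ a *slope* $\Lambda(c)$, which measures how fast the best videos for $c$ can lose value as the context moves away from $c$. The assumptions of [1] give $\Lambda\le L_C$ everywhere. We only use the moments $M_p=\frac1n\sum_{t\le n}\Lambda(c_t)^p$ along the context sequence. With $p_*=d_C/(d+1)$, we show that the optimal worst-case regret under $M_p\le1$ has order

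$$
\begin{cases}
n^{\frac{d+1}{d+2}}, & p>p_*,\\[2pt]
n^{\frac{d+1}{d+2}}(\log n)^{\frac1{d+2}}, & p=p_*,\\[2pt]
n^{\frac{d_C}{d_C+p}}, & 0<p<p_*.
\end{cases} \tag{2}
$$

Throughout, the context sequence is arbitrary but fixed in advance, and the system knows $n$, the tree parameters and the dimensions $d_V,d_C>0$.

The difficulty is that contexts with a large slope need a fine partition, which is too expensive to learn accurately. The system does not know which contexts these are, and the usual confidence bounds fail in a cell where the rewards are rough. We therefore run several partitions together, with the finer ones working at lower accuracy. Each cell competes for users by promising a reward, and a promise is withdrawn when it has used up a small allowance.

Our contributions are the following.

- The multiresolution cover tree algorithm (MCT) attains (2) (Theorem 2). Run with $p=p_*$, it needs no information about the slopes and satisfies (1) with $L_C$ replaced by $M_{p_*}$. This quantity is at most $L_C^{p_*}$ and can stay bounded when $L_C=\infty$.
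- An audited version (AMCT) has regret $\big(\sum_t(1+\Lambda(c_t))^{p_*}\big)^{\frac{d+1}{d+2}}$ up to logarithmic factors. It is optimal up to such factors for all $p$ and all moment bounds at least 1, without knowing either (Theorem 3).
- We prove matching lower bounds in all three regimes, for contexts in the unit cube (Theorem 4). In particular, no moment of order below $p_*$ suffices for the rate in (1).

Section II reviews earlier work, and Section III sets up the model. Sections IV and V analyze the two algorithms. Section VI discusses their cost, Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Work

Adaptive discretization of a large arm space goes back to the zooming algorithm [2] and to hierarchical optimistic optimization [3]. ACT builds on the high-confidence tree algorithm [4]. We define the near-optimality dimension directly on the tree, as in [5]. Potfer and Perchet [6] have recently refined the instance-dependent bounds for Lipschitz bandits without contexts.

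With contexts, Lu, Pál and Pál [7] identified the exponent $(d+1)/(d+2)$ in terms of covering and packing dimensions. Slivkins [8] replaced these by a contextual zooming dimension. Both works, like [1], assume a uniform Lipschitz condition.

A standard method already covers part of (2). Suppose that the whole video space has dimension $d_V$, and run a minimax adversarial bandit algorithm [9] on an $\epsilon$-net of videos in each cell of a grid of width $w$. The regret is of order $\sqrt{n\epsilon^{-d_V}w^{-d_C}}+n\epsilon+\sum_t\min\{1,w\Lambda(c_t)\}$. This gives the first line of (2) for $p\ge1$. For $p<1$ it gives $n^{1-1/(d_V+d_C/p+2)}$, which is polynomially larger than (2).

Average smoothness was introduced for supervised learning by Ashlagi, Gottlieb and Kontorovich [10] and developed further in [11]. Our slope is a one-sided version of their local slope. Kuzborskij and Cesa-Bianchi [12] adapt to local Lipschitz constants with full information. We know of no earlier minimax rates for contextual bandits under a moment condition on the slope.

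Adapting to unknown smoothness in the *arms* has a polynomial price [13], [14], so we keep the tree parameters known. Gur, Momeni and Wager [15] prove limits on adapting to smoothness in the context. Their target rates involve a margin condition, which is absent here.

Several of our tools have precedents. Auctions among hypotheses that pay for unkept promises appear in [16], [17]. Giving each resolution an equal budget follows the spirit of Hadiji [14], and using less confidence at finer scales follows MOSS [9]. Randomly timed probes for a better arm are used for nonstationary bandits in [18], [19]. The basic step of our lower bound is that of [20].

## III. Problem Formulation

### A. System Model

Let $\mathcal V$ be the set of videos and $\mathcal C$ the set of contexts. The sequence $c_1,\dots,c_n$ is fixed in advance. Random contexts that do not depend on the system's actions are covered by conditioning.

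In round $t$ the system sees $c_t$, outputs a video $v_t$, and receives a reward $r_t\in[0,1]$. The reward is drawn independently from a law that depends only on $(v_t,c_t)$ and has mean $\mu(v_t,c_t)$. We write $\mu^*(c)=\sup_v\mu(v,c)$ and $\mu_t^*=\mu^*(c_t)$. The *gap* of $v$ at $c$ is $\mu^*(c)-\mu(v,c)$.

### B. Context Space Model

Contexts are compared by a metric $s_C$. For a partition $\Pi$ of $\mathcal C$, we write $\Pi(c)$ for the cell that contains $c$.

**Assumption 1** (Context dimension). *There are $d_C,C_C>0$ such that, for every $w\in(0,1]$, the system has a partition of $\mathcal C$ into at most $C_Cw^{-d_C}$ cells of diameter at most $w$.*

This holds for the cube $[0,1]^{d_C}$ with any norm.

### C. Video Cover Tree

Videos are compared by a dissimilarity $l\ge0$ with $l(v,v)=0$. The cover tree is an infinite binary tree of nonempty video clusters. Its root, at depth 0, is $\mathcal V$, and each cluster is the disjoint union of its two children. Each node has a fixed representative video in its cluster.

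**Assumption 2** (Cover tree). *There are $\nu_1\ge1$, $\rho\in(0,1)$, $d_V>0$ and $C_V\ge1$ such that, with $\delta_i=\nu_1\rho^i$:*

*(a) $l(v,v')\le\delta_i$ whenever $v,v'$ lie in the same cluster of depth $i$;*

*(b) for every context, at most $C_V\rho^{-id_V}$ clusters of depth $i$ contain a video of gap at most $\delta_i$.*

Both parts follow from the hypotheses of [1], after increasing $\nu_1$ if needed. Indeed, the inner-ball condition and the packing bound stated there limit the number of *all* clusters of depth $i$ to $O(\rho^{-id_V})$. Part (b) also allows $d_V$ to be a smaller near-optimality dimension. Our algorithms do not need $C_V$.

### D. Regret Analysis

The regret is $R_n=\mathbb E\sum_{t\le n}(\mu_t^*-r_t)$.

**Definition 1** (Slope). *The slope $\Lambda(c)\in[0,\infty]$ is the infimum of the numbers $\lambda\ge0$ for which some video $u$ satisfies*

$$
\mu(v,c')\ge\mu^*(c)-l(u,v)-\lambda\,s_C(c,c')\qquad\text{for all }v\in\mathcal V,\ c'\in\mathcal C. \tag{3}
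$$

Assumption 2 of [1] has two parts: local smoothness around an optimal video, $\mu^*(c)-\mu(v,c)\le l(v_c^*,v)$, and the uniform Lipschitz condition. Under the first part, $\Lambda(c)$ is at most the two-sided pointwise constant

$$
\bar\Lambda(c)=\sup_{v,\ c'\ne c}\frac{|\mu(v,c)-\mu(v,c')|}{s_C(c,c')}.
$$

The second part says that $\bar\Lambda\le L_C$ everywhere.

For a nonempty set $B$ of contexts, define its *floor*

$$
\theta(B)=\sup_{u\in\mathcal V}\ \inf_{v\in\mathcal V,\ c'\in B}\big[\mu(v,c')+l(u,v)\big]\ge0 .
$$

If $c\in B$ and $B$ has diameter at most $w>0$, then

$$
0\le\mu^*(c)-\theta(B)\le\Lambda(c)\,w. \tag{4}
$$

The first inequality follows by taking $v=u$ and $c'=c$. The second follows from (3).

We put $d=d_V+d_C$, $p_*=d_C/(d+1)$ and $\alpha=\log2/\log(1/\rho)$. The symbols $C,C_0,C_1,C_2$ denote constants that depend only on the parameters in Assumptions 1 and 2. The value of $C$ may change from line to line.

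## IV. Multiresolution Cover Tree Algorithm

### A. Algorithm Description

MCT takes finite partitions $\Pi_0,\dots,\Pi_H$ of $\mathcal C$ and uses $\Pi_h$ to learn at accuracy $\delta_h$.

*1) Offers:* An *offer* is a tuple $(h,B,j,z)$. It consists of a resolution $h\le H$, a cell $B\in\Pi_h$, a target depth $0\le j\le h$, and a *price* $z\in(0,1]$ that is a multiple of $\delta_j$. The price is the reward that the offer promises to users in $B$. Its *deficit* is the sum of $z-r_t$ over the rounds it serves.

*2) Searching the tree:* Each offer searches the tree one depth at a time, using only its own observations. It keeps a list of nodes of its current depth $i$, which initially holds the root. Put

$$
\omega_{h,i}=(h-i+1)\log(e/\rho),\qquad \tau_{h,i}=\lceil\omega_{h,i}/\delta_i^2\rceil .
$$

A node enters the list with balance $\omega_{h,i}/\delta_i$. To serve a round, the offer draws a node uniformly from the list and outputs its representative.

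- If $i<j$, the round is a *search play*, and $r_t-z+2\delta_i$ is added to the node's balance. If $i=j$, then $r_t-z$ is added.
- If the balance is now at most 0, the node is deleted. Otherwise, if $i<j$ and the node has been played $\tau_{h,i}$ times, it *passes* and leaves the list.
- When the list is empty, the children of the passed nodes of depth $i$ form the next list. If there are none, the offer *closes*.

An offer is *live* from its creation until it closes.

*3) Selecting and creating offers:* Let $\lambda_{h,j}=\rho^{(h+j)(1+d_V/2)}$.

**Algorithm 1** (MCT). Start with no offers. In round $t$:

1. Among the live offers whose cell contains $c_t$, select one with the highest price, and call this price $z_t$. If there is none, put $z_t=0$.
2. Let the selected offer serve the round. If there is none, output the representative of the root.
3. For each pair $0\le j\le h\le H$, let $z$ be the least multiple of $\delta_j$ that exceeds $z_t$. If $z\le1$ and the offer $(h,\Pi_h(c_t),j,z)$ has never been created, create it with probability $\lambda_{h,j}$.

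### B. Regret Analysis

The *weight* of an offer is $\kappa_{h,j}=(h-j+1)\rho^{-j(d_V+1)}$. Since $d_V>0$, summing geometric series gives

$$
\sum_{j\le h}\kappa_{h,j}\le C\rho^{-h(d_V+1)},\qquad
\sum_{j\le h}\lambda_{h,j}\kappa_{h,j}\le C\rho^h,\qquad
\sum_{j\le h}\frac{\delta_j}{\lambda_{h,j}}\le C\rho^{-h(d_V+1)}. \tag{5}
$$

The first two lemmas concern a single offer. They hold under any rule that assigns it only contexts in $B$ and makes each assignment before the offer draws its node. Call an offer *sound* if $z+2\delta_j<\theta(B)$.

**Lemma 1.** *A sound offer closes with probability at most $\frac14\rho^{2(h-j)}$.*

*Proof:* Choose $u$ with $\mu(v,c')+l(u,v)\ge z+2\delta_j$ for all $v$ and all $c'\in B$. For $i\le j$, consider the node of depth $i$ that contains $u$. Its representative has mean at least $z+2\delta_j-\delta_i$ throughout $B$. Hence each increment $\xi$ of its balance has conditional mean at least $\delta_i$, both for $i<j$ and for $i=j$.

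The increment lies in an interval of length 1, so Hoeffding's lemma bounds the conditional mean of $e^{-8\delta_i\xi}$ by 1. By the maximal inequality for nonnegative supermartingales, the node is ever deleted with probability at most $e^{-8\omega_{h,i}}=(\rho/e)^{8(h-i+1)}$. The offer cannot close unless one of these nodes is deleted. Summing over $i\le j$ proves the claim. ∎

**Lemma 2.** *For each offer there is a random variable $X\ge0$ that bounds its deficit from above and satisfies, for every $\eta\in(0,1]$,*

$$
\mathbb EX\le C\eta^{-\alpha}\kappa_{h,j}\,\mathbb P(\text{the offer is created})+\eta\,\mathbb E\sum_{t\text{ served}}\big(\mu_t^*-\mu(v_t,c_t)\big).
$$

*Proof:* A balance is positive before each play, so it never falls below $-1$. A node of depth $i$ therefore contributes to the deficit at most $\omega_{h,i}/\delta_i+1\le2\nu_1\omega_{h,i}/\delta_i$, plus $2\delta_i$ for each of its search plays.

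For the two children of a passed node of depth $i$, the first terms add up to at most $(4\nu_1/\rho)\tau_{h,i}\delta_i$. We charge this amount to the $\tau_{h,i}$ search plays of the parent. With $C_0=2+4\nu_1/\rho$, the deficit is thus at most

$$
X=2\omega_{h,0}+C_0\sum_{\text{search plays }t}\delta_{i_t},
$$

where $i_t$ is the current depth. We put $X=0$ if the offer is never created.

Let $\beta=2C_0/\eta$, $g=\lceil\log_{1/\rho}\beta\rceil$ and $K=2^gC_V\le C\eta^{-\alpha}$. At any context, at most $K\rho^{-id_V}$ representatives of depth $i$ have gap at most $\beta\delta_i$. This is trivial for $i<g$. For $i\ge g$, apply Assumption 2(b) to their ancestors of depth $i-g$.

Consider a search play made when the list has at least $2K\rho^{-id_V}$ nodes. Its conditional expected gap is at least $\beta\delta_i/2=C_0\delta_i/\eta$. Such plays account for the last term of the lemma.

The list only shrinks at a given depth, so there are at most $2K\rho^{-id_V}\tau_{h,i}$ other search plays at depth $i$. Together with $2\omega_{h,0}$, they contribute at most

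$$
CK\sum_{i\le j}(h-i+1)\rho^{-i(d_V+1)}\le CK\kappa_{h,j},
$$

where we used $h-i+1\le(h-j+1)(j-i+1)$. ∎

Say that $c$ is *resolved at $h$* if $\mu^*(c)-\theta(\Pi_h(c))\le\delta_h$. Every context is resolved at 0. Let $h(c)$ be the largest $h\le H$ such that $c$ is resolved at each of $0,\dots,h$. Define

$$
S=\sum_{h=0}^H|\Pi_h|\,\rho^{-h(d_V+1)},\qquad A=\sum_{t=1}^n\rho^{h(c_t)} .
$$

Let $U=\mathbb E\sum_t(\mu_t^*-z_t)^+$, and let $Q$ be the expected total weight of the offers created.

**Lemma 3.** $U\le C(S+A)$.

*Proof:* For $1\le j\le h$ and $B\in\Pi_h$, let $\mathcal O(h,B,j)$ be the set of sound offers $(h,B,j,z)$ with $z>\theta(B)-3\delta_{j-1}$. This set is deterministic and has at most $3/\rho+1$ elements.

Fix a round $t$, and put $h=h(c_t)$, $B=\Pi_h(c_t)$ and $x_t=\theta(B)-z_t\le1$. Then $\mu_t^*-z_t\le\delta_h+x_t$. Up to a term $CA$, it suffices to sum $x_t$ over the rounds with $x_t>3\delta_h$.

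In such a round there is $1\le j\le h$ with $3\delta_j<x_t\le3\delta_{j-1}$. The offer considered for $(h,j)$ in step 3 has price in $(z_t,z_t+\delta_j]$, so it belongs to $\mathcal O(h,B,j)$. It is not live at the start of the round, because its price exceeds $z_t$. There are two cases.

*The offer has not yet been created.* It is then created in this round with probability $\lambda_{h,j}$. For a given offer, the expected number of such rounds is at most $1/\lambda_{h,j}$. By (5), these rounds contribute at most $C\sum_h|\Pi_h|\sum_j\delta_j/\lambda_{h,j}\le CS$.

*The offer has closed.* Since $c_t$ is fixed, so are $h$ and $B$. By Lemma 1, the expected contribution of round $t$ is at most $C\sum_{j\le h}\delta_j\rho^{2(h-j)}\le C\rho^h$. The sum over $t$ is at most $CA$. ∎

**Lemma 4.** *For every $b\ge1$,*

$$
Q\le C_2\Big(A+bS+\frac1b\,\mathbb E\sum_t|\mu_t^*-z_t|\Big).
$$

*Proof:* Call the creation of $(h,B,j,z)$ in round $t$ *routine* if $h\le h(c_t)$ and $|\mu_t^*-z_t|\le b\delta_h$. In that case

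$$
|z-\theta(B)|\le\delta_j+b\delta_h+\delta_h\le(b+2)\delta_j .
$$

No offer is created twice, so each triple $(h,B,j)$ has at most $2b+5$ routine creations. By (5), their total weight is at most $CbS$.

Any other creation in round $t$ has $h>h(c_t)$ or $\delta_h<|\mu_t^*-z_t|/b$. By (5), the conditional expected weight created at resolution $h$ in one round is at most $C\rho^h$. Summing over these $h$ gives at most $C(\rho^{h(c_t)}+|\mu_t^*-z_t|/b)$. ∎

**Theorem 1** (Regret Bound of MCT). *Under Assumption 2, for any finite partitions and any fixed context sequence,*

$$
R_n\le C\Big(\sum_{h=0}^H|\Pi_h|\,\rho^{-h(d_V+1)}+\sum_{t=1}^n\rho^{h(c_t)}\Big).
$$

*The same bound holds for $U$ and $Q$.*

*Proof:* Let $D=\mathbb E\sum_t(z_t-r_t)$. Rounds without an offer contribute at most 0 to $D$. Summing Lemma 2 over all offers with $\eta=\frac12$ gives $D\le C_1Q+R_n/2$. Since $R_n\le U+D$, we obtain

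$$
R_n\le2U+2C_1Q. \tag{6}
$$

The identity $|x|=2x^+-x$ gives

$$
\mathbb E\sum_t|\mu_t^*-z_t|=2U+D-R_n\le2U+C_1Q .
$$

Lemma 4 with $b=\max\{1,2C_1C_2\}$ now yields $Q\le C(S+A+U)$. Lemma 3 and (6) complete the proof. ∎

Thus each user is charged for the accuracy at which that user's own context is resolved. We now choose the partitions. For $N\ge3$, let

$$
\epsilon_p(N)=\begin{cases}
N^{-\frac1{d+2}}, & p>p_*,\\[2pt]
(\log N/N)^{\frac1{d+2}}, & p=p_*,\\[2pt]
N^{-\frac p{d_C+p}}, & 0<p<p_*.
\end{cases}
$$

**Theorem 2** (Regret Under a Moment Condition). *Let Assumptions 1 and 2 hold. Fix $p>0$ and $L\ge1$ with $N=n/L^{d_C}\ge3$. There are partitions such that, for every fixed context sequence, MCT satisfies*

$$
R_n\le C_p\Big(1+\frac{M_p}{L^p}\Big)\,n\,\epsilon_p(N).
$$

*The partitions do not depend on the rewards or on the context sequence. The constant $C_p$ depends only on $p$ and the parameters in the assumptions.*

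*Proof:* Let $\epsilon=\epsilon_p(N)$, and let $H$ be the least integer with $\rho^H\le\epsilon$. Take $\Pi_h$ from Assumption 1 with

$$
w_h=\rho^{\,h+(H-h)/p}/L\le1 .
$$

By (4), $c$ is resolved at $h$ whenever $(\Lambda(c)/L)^p\le\rho^{h-H}$. If $h(c)<H$, this inequality must fail at $h=h(c)+1$. In all cases, therefore,

$$
\rho^{h(c)}\le\rho^{H-1}\big(1+(\Lambda(c)/L)^p\big),
$$

and so $A\le\rho^{-1}(1+M_p/L^p)\,n\epsilon$. Next,

$$
S\le C_CL^{d_C}\sum_{h=0}^H\rho^{-h(d+1)-(H-h)d_C/p}.
$$

The sum is geometric, and its ratio is 1 exactly when $p=p_*$. Up to a factor $C_p$, it is at most $\epsilon^{-d-1}$ for $p>p_*$, at most $\epsilon^{-d-1}\log N$ for $p=p_*$, and at most $\epsilon^{-d_C/p}$ for $p<p_*$. In each case this quantity equals $N\epsilon$. Hence $S\le C_pn\epsilon$, and Theorem 1 applies. ∎

Taking $L=1$ and $p=p_*$ gives

$$
R_n\le C\Big(1+\frac1n\sum_{t=1}^n\Lambda(c_t)^{p_*}\Big)\,n^{\frac{d+1}{d+2}}(\log n)^{\frac1{d+2}},
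$$

which implies a bound of the form (1) under the hypotheses of [1]. Any $p>p_*$ removes the logarithm.

As an example, suppose that local smoothness holds and that the rewards may jump across a set $\Gamma\subset\mathcal C$. More precisely, require the Lipschitz inequality only when $s_C(c,c')<\operatorname{dist}(c,\Gamma)$. Then $\Lambda(c)\le\max\{L_C,1/\operatorname{dist}(c,\Gamma)\}$. Suppose also that the contexts are i.i.d. and fall within distance $x$ of $\Gamma$ with probability $O(x^q)$, for some $q>p_*$. Then $\mathbb EM_p$ is bounded for $p\in(p_*,q)$, and the regret is $O(n^{\frac{d+1}{d+2}})$. Since $p_*<1$, this allows fractal sets $\Gamma$ that are thicker than a hypersurface.

## V. Audited Multiresolution Cover Tree Algorithm

To get the best bound from Theorem 2, one must choose $p$ and $L$ well. We now remove these inputs. The idea is to run MCT with a small budget, test its prices on a few randomly chosen blocks of users, and double the budget when a test beats them.

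Let $\epsilon_0=n^{-1/(d+2)}$ and $W_k=2^kn\epsilon_0$, so that $W_0=\epsilon_0^{-d-1}$. Let $H$ be the largest integer with $\rho^H\ge\epsilon_0$. For $h\le H$, take $\Pi_h^k$ from Assumption 1 with $w=(W_k\rho^{h(d_V+1)})^{-1/d_C}\le1$. Define

$$
\Phi(W)=\sum_{t=1}^n\min\Big\{1,\ \Lambda(c_t)^{p_*}\,W^{-\frac1{d+1}}\Big\}.
$$

Write $h_k(c)$, $S_k$ and $A_k$ for the quantities of Section IV computed from $(\Pi_h^k)_h$. By (4), $c$ is resolved at $h$ whenever $\Lambda(c)^{p_*}W_k^{-1/(d+1)}\le\rho^h$. As in the proof of Theorem 2,

$$
S_k\le CW_k\log n,\qquad A_k\le C\big(W_0+\Phi(W_k)\big). \tag{7}
$$

Finally, put $\Theta_k=W_k\log^2n$ and $m_j=\lceil(\log n)^{2\alpha+2}\rho^{-j(d_V+2)}\rceil$.

**Algorithm 2** (AMCT). In phase $k=0,1,\dots$, start a fresh copy of MCT with the partitions $(\Pi_h^k)_h$, and call it the *base*.

1. *Labels.* In every round the base quotes its price $z_t$. With probability $\frac12$ the round is a *learning round*, and the base executes Algorithm 1 on it. Otherwise the round receives a uniformly random label $(k',j)$, with $0\le k'\le\lceil\log_2n\rceil$ and $0\le j\le H$. Let $P\le C\log^2n$ be the number of labels.
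2. *Blocks.* For a round labeled $(k',j)$, let $B=\Pi_j^{k'}(c_t)$, and let $z$ be the least multiple of $\delta_j$ with $z\ge z_t+\delta_j$. If $z\le1$, the round joins the group $(k',j,B,z)$. Each group is cut, in order of arrival, into blocks of $m_j$ rounds.
3. *Audits.* When a block other than the first of its group begins, it is audited with probability $\min\{1,m_j\delta_j/\Theta_k\}$. A fresh offer $(j,B,j,z)$, separate from the base, then serves the rounds of the block for as long as it is live. The audit *succeeds* if, after all $m_j$ rounds, the offer is live and its deficit is at most $m_j\delta_j/2$.
4. *Other rounds.* In all remaining rounds, draw a video as the base would, and ignore the reward.
5. *Stopping.* The phase ends when an audit succeeds or when the total weight created by the base exceeds $\Theta_k$. All offers and groups are then discarded.

**Theorem 3** (Regret Bound of AMCT). *Under Assumptions 1 and 2, for $n\ge3$ and every fixed context sequence,*

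$$
R_n\le C(\log n)^{2\alpha+6}\inf_{W\ge W_0}\big(W+\Phi(W)\big).
$$

*In particular,*

$$
R_n\le C(\log n)^{2\alpha+6}\Big(\sum_{t=1}^n\big(1+\Lambda(c_t)\big)^{p_*}\Big)^{\frac{d+1}{d+2}}.
$$

*Moreover, $R_n\le C(\log n)^{2\alpha+6}\,n\,\epsilon_p(N)$ for all $p>0$ and $L\ge1$ such that $M_p\le L^p$ and $N=n/L^{d_C}\ge3$.*

*Proof:* We may assume that $n$ exceeds a constant. Then $m_j\delta_j\le W_0$ for all $j\le H$, so the audit probability is $m_j\delta_j/\Theta_k$.

Let $k_*$ be the least $k$ with $\Phi(W_k)\le W_k$, and put $W_*=W_{k_*}$. Since $\Phi$ is nonincreasing and at most $n$, we have $k_*\le\lceil\log_2n\rceil$ and $W_*\le2\inf_{W\ge W_0}(W+\Phi(W))$.

Fix a phase $k$ and condition on the history before it. All sums below start at its first round. Let $T$ be its last round, let $u_t=(\mu_t^*-z_t)^+$, and let $U_k=\mathbb E\sum_{t\le T}u_t$.

For the analysis, continue the phase to time $n$ without stopping. Let $\mathcal G$ record the labels and the entire run of the base. The base is unaffected by the audits. Hence $\mathcal G$ determines the prices and the blocks, and the outcomes of different blocks are independent given $\mathcal G$.

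*Step 1: The regret of the phase is at most $C(U_k+\Theta_k)$.* By (5), the base creates weight at most $C\epsilon_0^{-d_V-1}\le CW_0$ in one round, and hence at most $C\Theta_k$ by time $T$. The argument for (6) bounds the regret of the learning rounds by $2U_k+C\Theta_k$. Each round is a learning round with probability $\frac12$, independently of the past. So the same bound holds for the rounds in item 4.

For each $j$, at most $n/m_j$ blocks can be audited, because each such block follows a complete one. The expected weight of the audit offers is therefore at most

$$
\sum_{j\le H}\frac{n\,\delta_j\kappa_{j,j}}{\Theta_k}\le\frac{Cn\epsilon_0^{-d_V}}{W_0}\le CW_0 .
$$

Their prices exceed $z_t$, so the argument for (6) bounds their regret by $2U_k+CW_0$.

*Step 2: Audits of clean blocks succeed.* Put $b=20P/\rho$. Call a complete block *clean* if its offer is sound and $\sum u_t\le bm_j\delta_j$ over the block. Condition on $\mathcal G$ and on such a block being audited. The expected regret of its offer is at most $bm_j\delta_j+\mathbb EX$. Lemma 2 with $\eta=1/(32b)$ gives, for large $n$,

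$$
\mathbb EX\le C(\log n)^{2\alpha}\kappa_{j,j}+m_j\delta_j/16\le m_j\delta_j/8 .
$$

By Markov's inequality and Lemma 1, the audit succeeds with probability at least $\frac12$.

*Step 3: A bound on $U_k$.* Suppose that $u_t>5\delta_h$, where $h=h_{k_*}(c_t)$. Let $j=j_t\in\{1,\dots,h\}$ satisfy $5\delta_j<u_t\le5\delta_{j-1}$, and call the round *marked* if its label is $(k_*,j)$. The label is drawn after $u_t$ and the event $\{t\le T\}$ are determined. Thus

$$
U_k\le CA_{k_*}+\frac{10P}\rho\,\mathbb E\sum_{t\le T\text{ marked}}\delta_{j_t}. \tag{8}
$$

The context of a marked round is resolved at $j$. Its group $(k_*,j,B,z)$ therefore satisfies

$$
\theta(B)-5\delta_{j-1}\le z<z_t+2\delta_j<\theta(B)-2\delta_j .
$$

So the offer of the group is sound, and there are at most $C|\Pi_j^{k_*}|$ such groups for each $j$. We split the sum in (8) into three parts.

- Blocks that are first in their group, or incomplete at time $T$, contribute at most $C\sum_j|\Pi_j^{k_*}|m_j\delta_j\le CW_*(\log n)^{2\alpha+3}$.
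- Complete blocks that are not clean contribute at most $U_k/b$ in expectation, because blocks are disjoint.
- The remaining blocks are clean and can be audited. Given $\mathcal G$, whether the phase reaches the last round of such a block depends only on other blocks. By Step 2, the block then produces a success with probability at least $m_j\delta_j/(2\Theta_k)$. A phase has at most one success, so these blocks contribute at most $2\Theta_k$ in expectation.

The second part adds $U_k/2$ to the right side of (8) and can be absorbed. With (7) and Step 1, the regret of phase $k$ is at most

$$
C(\log n)^{2\alpha+5}(W_*+W_k). \tag{9}
$$

*Step 4: A phase $k\ge k_*$ is stopped with probability at most $\frac14$.* Given the labels, the base is MCT on a fixed subsequence of contexts. We have $\Phi(W_k)\le W_k$. So by Theorem 1 and (7), the expected weight created by the base and $\mathbb E\sum_{t\le n}u_t$ are both at most $CW_k\log n$. For the latter we use that it is twice the expected sum over learning rounds. In particular, the weight exceeds $\Theta_k$ with probability at most $C/\log n$.

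The probability that some block with $\sum u_t\ge m_j\delta_j/4$ is audited is at most $4\,\mathbb E\sum_{t\le n}u_t/\Theta_k\le C/\log n$. In any other block, success forces

$$
\sum r_t\ge\sum z_t+m_j\delta_j/2\ge\sum\mu_t^*+m_j\delta_j/4 .
$$

By the Azuma–Hoeffding inequality, this has probability at most $e^{-m_j\delta_j^2/8}\le e^{-(\log n)^2/8}$. There are at most $n$ blocks, so the claim follows for large $n$.

*Step 5: Summation.* A phase $k>k_*$ is reached with probability at most $4^{k_*-k}$. Summing (9) over the phases proves the first bound.

For the second bound, take $W=\big(\sum_t(1+\Lambda(c_t))^{p_*}\big)^{\frac{d+1}{d+2}}$. Then $W\ge W_0$ and $\Phi(W)\le W$.

For the last bound, put $q=\min\{p,p_*\}$. Jensen's inequality gives $M_q\le L^q$. Since $\min\{1,x\}\le x^{q/p_*}$, we get $\Phi(W)\le nL^qW^{-q/d_C}$. This equals $W$ at $W=nN^{-q/(d_C+q)}$. Because $p_*/(d_C+p_*)=1/(d+2)$, this value lies between $W_0$ and $n\epsilon_p(N)$. ∎

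## VI. Complexity Analysis

**Space complexity.** In the proof of Lemma 2, every node that enters a list accounts for at least 1 in $X$. The expected number of node records of MCT is therefore $O(S+A)$. In the setting of Theorem 2 with $L$ and $M_p$ bounded, this is sublinear in $n$.

**Time complexity.** A round of MCT takes $H+1$ cell lookups and $O(H^2)$ random draws and dictionary or heap operations, where $H=O(\log n)$. Creating child nodes takes constant amortized time per round.

Table I compares the guarantees. There $d_z$ is the contextual zooming dimension.

**TABLE I: Comparison of regret bounds**

| Algorithm | Smoothness in the context | Regret |
|---|---|---|
| ACT [1] | uniformly Lipschitz | $O(n^{\frac{d+1}{d+2}}(\log n)^{\frac1{d+2}})$ |
| Contextual zooming [8] | uniformly Lipschitz | $\tilde O(n^{\frac{d_z+1}{d_z+2}})$ |
| One grid with [9] | $M_p\le1$, $p\le1$ | $O(n^{1-\frac1{d_V+d_C/p+2}})$ |
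| MCT | $M_p\le1$, $p>0$ known | (2) |
| AMCT | $M_p\le1$, $p>0$ unknown | (2) up to logarithms |

## VII. Lower Bounds

Let $d_C$ be a positive integer and $d_V$ a positive real number. Take $\mathcal C=[0,1]^{d_C}$ with the maximum norm. Take $\mathcal V=[0,1]$ with the dyadic tree and $l(v,v')=|v-v'|^{1/d_V}$. Assumption 2 then holds for every reward function, with $\nu_1=C_V=1$ and $\rho=2^{-1/d_V}$. Put $\bar\gamma=\min\{\frac18,4^{-1/d_V}\}$.

The next lemma places several independent hard problems, with different resolutions, in the same cube.

**Lemma 5.** *Let $1\le G_1<\dots<G_J$ be powers of two. Let $\gamma_1,\dots,\gamma_J\in(0,\bar\gamma]$ satisfy $\gamma_{k+1}\ge2\gamma_k$. Put $Y_k=G_k^{d_C}\gamma_k^{-d_V-1}$, and suppose that*

$$
\sum_k\frac{Y_k}{\gamma_k}\le n,\qquad\sum_k\frac{Y_k}{\gamma_k}(8\gamma_kG_k)^p\le nL^p. \tag{10}
$$

*Then every algorithm has regret at least $\frac1{1536}\sum_kY_k$ on some instance with $M_p\le L^p$.*

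*Proof:* Split $[\frac12,1]^{d_C}$ into $G_k^{d_C}$ equal cubes, and let $\mathcal X_k$ be the set of their centers. Split $\mathcal V$ into $K_k=\lfloor\gamma_k^{-d_V}/2\rfloor\ge2$ equal intervals. For each $x\in\mathcal X_k$, let $y_x$ be the midpoint of an interval chosen uniformly and independently. The rewards are Bernoulli with mean

$$
\mu(v,c)=\frac12+\max_{k,\ x\in\mathcal X_k}\Big[\gamma_k+\big(\gamma_k-l(y_x,v)\big)^+-8\gamma_kG_k\|c-x\|\Big]^+ .
$$

The term of $x\in\mathcal X_k$ is at most $2\gamma_k$ and vanishes at distance $1/(4G_k)$ or more from $x$. All other points of $\mathcal X_1\cup\dots\cup\mathcal X_k$ are at least that far from $x$, since the grids are dyadic. So at a point $x\in\mathcal X_k$, the other terms of layers $k,\dots,J$ vanish, and the terms of lower layers are at most $\gamma_k$. Hence

$$
\mu(v,x)=\tfrac12+\gamma_k+\big(\gamma_k-l(y_x,v)\big)^+. \tag{11}
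$$

Taking $u=y_x$ in (3) shows that $\Lambda(x)\le8\gamma_kG_k$. At the origin all means equal $\frac12$, the minimum of $\mu$, so $\Lambda(0)=0$.

Present each $x\in\mathcal X_k$ exactly $n_k=\lfloor K_k/(48\gamma_k^2)\rfloor$ times, and present the origin in all remaining rounds. We have $\gamma_k^{-d_V-2}/384\le n_k\le\gamma_k^{-d_V-2}$. By (10), the sequence fits into $n$ rounds and has $M_p\le L^p$.

Fix $x\in\mathcal X_k$ and all other choices $y_{x'}$. By (11), the choice of $y_x$ affects the observed rewards only at $x$. Let $T_i$ count the plays in interval $i$ at context $x$. Let $\mathbb P_i$ be the law of the run when $y_x$ is the $i$-th midpoint. Let $\mathbb P_0$ be the law when all means at $x$ are replaced by $\frac12+\gamma_k$.

All means lie in $[\frac12,\frac34]$, and $l(y_x,v)\ge\gamma_k$ outside the chosen interval. The chain rule therefore gives $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le6\gamma_k^2\,\mathbb E_0T_i$. By the inequalities of Pinsker and Jensen,

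$$
\frac1{K_k}\sum_i\mathbb E_iT_i\le\frac{n_k}{K_k}+n_k\sqrt{\frac{3\gamma_k^2n_k}{K_k}}\le\frac34\,n_k .
$$

Each play outside the chosen interval has gap $\gamma_k$. The average regret at $x$ is thus at least $\gamma_kn_k/4\ge\gamma_k^{-d_V-1}/1536$. Sum over $x$, and fix choices $(y_x)$ whose regret is at least the average. ∎

**Theorem 4** (Matching Lower Bound). *For every $p>0$ there are $a,N_0>0$, depending only on $p,d_V,d_C$, with the following property. If $L\ge1$ and $N=n/L^{d_C}\ge N_0$, then on the spaces above every algorithm has*

$$
R_n\ge a\,n\,\epsilon_p(N)
$$

*for some reward function and some fixed context sequence with $M_p\le L^p$.*

*Proof:* We apply Lemma 5 in each regime, with $N$ large.

*1) $p>p_*$.* Use one layer with $\gamma=N^{-1/(d+2)}$, and let $G$ be the power of two in $(L/(16\gamma),L/(8\gamma)]$. Then $Y/\gamma\le L^{d_C}\gamma^{-d-2}=n$ and $8\gamma G\le L$, so (10) holds. Also $Y\ge16^{-d_C}n\gamma$.

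*2) $p<p_*$.* Use one layer with $\gamma=\bar\gamma$, and let $G$ be the largest power of two with $\bar\gamma^{-d_V-2}G^{d_C+p}\le nL^p$. Since $8\bar\gamma\le1$, the second condition in (10) holds. The number $G$ has order $LN^{1/(d_C+p)}$. Hence $G\ge L$, which gives the first condition. Finally, $Y$ has order $G^{d_C}$, that is, order $nN^{-p/(d_C+p)}$.

*3) $p=p_*$.* Let $J=\lfloor a_1\log N\rfloor$ for a small constant $a_1>0$, and put

$$
Y=\Big(\frac{nL^{p_*}}{8J}\Big)^{\frac{d+1}{d+2}}=nN^{-\frac1{d+2}}(8J)^{-\frac{d+1}{d+2}},\qquad
\gamma(G)=\Big(\frac{G^{d_C}}Y\Big)^{\frac1{d_V+1}} .
$$

As $G$ runs over $1,2,4,\dots$, the values $\gamma(G)$ form a geometric progression with ratio $2^{d_C/(d_V+1)}$. It starts below $N^{-1/(d+2)}$, because $n\ge N$ and $d>d_V$. If $a_1$ is small enough, we can therefore choose $J$ of its terms in $[2N^{-1/(d+2)},\bar\gamma]$, each at least twice the previous one. Every resulting layer has $Y_k=Y$.

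The first condition in (10) holds because $\sum_kY/\gamma_k\le2Y/\gamma_1\le n$. For the second, note that $(\gamma_kG_k)^{d_C}=\gamma_k^{d+1}Y$, and so $(\gamma_kG_k)^{p_*}=\gamma_kY^{1/(d+1)}$. Each layer thus contributes at most $8Y^{\frac{d+2}{d+1}}=nL^{p_*}/J$. Lemma 5 gives regret at least $JY/1536$, which has order $n(\log N/N)^{1/(d+2)}$. ∎

The location of the threshold does not depend on the slope being one-sided. The one-layer instances satisfy local smoothness, with $\bar\Lambda\le8\gamma G$ everywhere and $\bar\Lambda(0)\le\frac12$. Their two-sided $p$-th moment is therefore at most $2L^p$, and the first construction is valid for every $p$. So the powers of $n$ in (2) are also optimal for $\bar\Lambda$. Only our proof that the logarithm is necessary at $p=p_*$ uses the one-sided definition.

## VIII. Conclusions

For context sequences fixed in advance, the regret rate of Feng *et al.* does not require a uniform Lipschitz condition in the context. A bounded moment of order $d_C/(d_V+d_C+1)$ of the slope is enough, and no moment of lower order is. Theorems 2 and 4 give the exact order of the worst-case regret for every moment, and Theorem 3 attains all these orders at once up to logarithmic factors. We have not determined how many of those logarithmic factors are necessary, or what the rates are when the contexts react to the system's past choices.
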